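\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\boldS}{\mathbf{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Link}{Link}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Phif}{\Phi_{\mathrm{fin}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Linked Information Atoms, Finite Groups,\\ and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The atoms of Partial Information Decomposition can be linked in ways that the antichain lattice does not record. Lyu, Clark, and Raviv therefore asked for a relation-based theory that is both operational and computable. We study the simplest link: three pairwise independent components, any two of which determine the third. We define the \emph{linked synergy} of three variables as the rate at which such components can be extracted privately from independent copies, without communication, net of any pairwise keys spent.
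We first determine this rate exactly when no two variables have a common part, some pair marginal has full rank, and errors must decay faster than every polynomial. It equals a single-letter maximum over labelings of the support by finite groups, although no group appears in its definition.
We then show that no algorithm decides whether linked synergy is positive, or approximates it within any fixed number of bits. Without key assistance, it is undecidable whether the extraction rate exceeds one bit. These undecidability results also hold when errors are only required to vanish.
\end{abstract}

\section{Introduction}
A basic aim of multivariate information theory is to say which pieces of information a system contains and who holds them. Partial Information Decomposition (PID)~\cite{wb} approaches this by sorting information into atoms, each labeled by the antichain of source groups that can recover it.

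For three sources, the XOR system shows that nonnegative antichain atoms conflict with natural axioms~\cite{rauh14,matthias}, and Rauh suggested that the lattice lacks terms for higher-order redundancy~\cite{rauh17}. Lyu, Clark, and Raviv~\cite{lcr} traced the difficulty to \emph{links} among atoms. Their three-variable System Information Decomposition (SID) treats three linked atoms as one collective synergy, and their two witness systems differ in whether this link is present. They proposed adding explicit relations to the atoms in a way that keeps the theory operational and computable.

For redundancy, both demands are met by the theorem of G\'acs and K\"orner~\cite{gk}: the rate of extractable common randomness is the entropy of a variable that can be read off the support. This paper asks the corresponding question for the link: \emph{how much linked synergy can be extracted from a three-variable system, and can this amount be computed?}

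We give two results. First, consider \emph{regular} sources, in which no two variables have a common part and some pair marginal has full rank. When errors decay faster than every polynomial, the linked synergy of such a source, net of pairwise keys, is
\[
\max\ \min_{j}\ H\bigl(a(S_1),b(S_2),c(S_3)\mid S_j\bigr),
\]
where the maximum is over maps $a,b,c$ into a finite group such that $a(S_1)b(S_2)c(S_3)=1$. The main step is the converse, which builds a finite group out of an arbitrary code. Second, positivity of linked synergy is undecidable, whether errors decay quickly or merely vanish. So is the question whether a three-variable source yields more than one linked bit per letter with no keys supplied. Under this operational reading, the two demands of~\cite{lcr} conflict already for three variables and one relation.

Several lines of work are close to ours. Synergistic disclosure~\cite{rosas} gives synergy an operational meaning through a single private variable, with no link. Secure non-interactive simulation~\cite{kmn,agarwal} imposes a similar privacy condition for a prescribed target, and its two-party feasibility problem is decidable~\cite{bhushan}. Labelings by Abelian groups underlie structured source codes~\cite{km,kp} and the analysis of three-wise correlations~\cite{bkm}. Groups arise from entropy constraints in~\cite{matus}, and this leads to the undecidability results of~\cite{li,ky,yashfe}, where the number of variables grows with the instance. Uncomputability has also been shown for Gaussian network capacity~\cite{gauss}. Embedding partial multiplication tables in finite groups is known to be undecidable~\cite{hj}; what we add is a coding theorem that ties an information rate to such embeddings.

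Section~\ref{sec:def} defines linked synergy. Section~\ref{sec:formula} gives the formula and a witness pair. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:disc} discusses its scope. The lemmas are proved in the appendix.

\section{Linked Synergy}\label{sec:def}
Throughout, $\boldS=(S_1,S_2,S_3)$ has law $\mu$ on finite alphabets, every symbol has positive probability, and logarithms are binary. We write $(x,y,z)$ for a value of $\boldS$, and $\boldS^N$ for $N$ independent copies.

\subsection{The link among three atoms}
A component has the antichain label $\{\{1\}\{23\}\}$ if it is recoverable from $S_1$ and from $(S_2,S_3)$, but is independent of $S_2$ alone and of $S_3$ alone. Extracting one such component is well understood. By~\cite{gk} and privacy amplification~\cite{bbcm}, its optimal rate is $\min\{H(C|S_2),H(C|S_3)\}$, where $C$ is the common part of $S_1$ and $(S_2,S_3)$.

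Now take one component for each of the labels $\{\{1\}\{23\}\}$, $\{\{2\}\{13\}\}$, and $\{\{3\}\{12\}\}$. We call them \emph{linked} if any two determine the third. This is the relation that holds in the XOR system and that SID corrects for.

\subsection{Operational definition}
\begin{definition}[Linked extraction]\label{def:code}
Fix a key rate $\kappa\ge0$. Let $K_{12},K_{13},K_{23}$ be independent uniform strings of $\lfloor N\kappa\rfloor$ bits, independent of $\boldS^N$. The observation $O_i$ of party $i$ consists of $S_i^N$ and the two keys carrying the index $i$. A \emph{code} is a triple of functions $U_i=f_i(O_i)$. Its \emph{defect} is
\[
\delta_N=\max_{\{i,j,l\}=\{1,2,3\}}\max\bigl\{H(U_i|U_j,U_l),\ I(U_i;O_j)\bigr\}.
\]
Let $\Lambda_\kappa(\boldS)$ be the supremum of $\liminf_N\min_iH(U_i)/N$ over sequences of codes with $\delta_N\to0$. Define $\Lambda^*_\kappa(\boldS)$ in the same way, but require $\delta_N$ to be \emph{negligible}, i.e., $o(N^{-d})$ for every $d$.
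\end{definition}

The outputs may have any alphabets, and the rule that links them is not prescribed. The case $\kappa=0$ is the setting of G\'acs and K\"orner, with only the source available.

Keys produce linked components by themselves, since each party can output the XOR of its two keys. This gives rate $\kappa$, which should not be credited to the source.

\begin{definition}[Linked synergy]
The \emph{linked synergy} of $\boldS$, for vanishing and for negligible defect respectively, is
\begin{align*}
\Link(\boldS)&=\sup_{\kappa\ge0}\,[\Lambda_\kappa(\boldS)-\kappa],\\
\Link^*(\boldS)&=\sup_{\kappa\ge0}\,[\Lambda^*_\kappa(\boldS)-\kappa].
\end{align*}
\end{definition}

Since $H(U_1)\le H(O_1|O_2)+\delta_N$, we have $0\le\Link^*\le\Link\le H(S_1|S_2)$. Both quantities equal $1$ for the XOR system and $0$ for three copies of one variable.

\section{A Finite-Group Formula}\label{sec:formula}
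The G\'acs--K\"orner common part is the finest solution of $a(S_1)=b(S_2)=c(S_3)$. For linked synergy, a group equation takes the place of this one.

\begin{definition}[Labeling]
A \emph{labeling} of $\boldS$ in a group $G$ is a triple of maps $a,b,c$ from the three alphabets to $G$ such that
\begin{equation}\label{eq:label}
a(x)\,b(y)\,c(z)=1\quad\text{for all }(x,y,z)\in\supp\mu.
\end{equation}
Its \emph{value} is $\min_jH(a(S_1),b(S_2),c(S_3)\mid S_j)$. Let $\Phi(\boldS)$ be the largest value over all groups, and $\Phif(\boldS)$ the largest value over finite groups.
\end{definition}

The maxima exist because the value depends only on three partitions of finite sets. They are symmetric in the sources, since \eqref{eq:label} may be rotated or inverted. Given $S_j$, either of the other two labels determines all three. Hence the value also equals
\begin{equation}\label{eq:value}
\min\{H(a(S_1)|S_2),\,H(b(S_2)|S_3),\,H(b(S_2)|S_1)\}.
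\end{equation}

Fix $(x_0,y_0,z_0)\in\supp\mu$. The \emph{group of the source}, $G_\boldS$, has the symbols $a(x),b(y),c(z)$ as generators, subject to \eqref{eq:label} and $a(x_0)=b(y_0)=1$. Any labeling can be replaced by
\[
a(x_0)^{-1}a(\cdot),\quad b(\cdot)b(y_0)^{-1},\quad b(y_0)c(\cdot)a(x_0)
\]
without changing its value. After this normalization, labelings in $G$ are exactly homomorphisms $G_\boldS\to G$.

\begin{definition}[Regular source]
We call $\boldS$ \emph{regular} if (i) for each pair $i\ne j$, the bipartite graph formed by the support of $(S_i,S_j)$ is connected, and (ii) for at least one pair, the matrix of joint probabilities has full rank.
\end{definition}

Condition (i) says that no two variables have a nonconstant common part. Recall that a group is \emph{residually finite} if each element other than $1$ survives in some finite quotient.

\begin{theorem}\label{thm:formula}
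For every regular source,
\[
\Phif(\boldS)=\Link^*(\boldS)\le\Link(\boldS)\le\Phi(\boldS).
\]
If $G_\boldS$ is residually finite, all four quantities are equal.
\end{theorem}

The theorem rests on two lemmas, proved in Appendix~\ref{app:ach} and Appendices~\ref{app:action}--\ref{app:conv}.

\begin{lemma}[Achievability]\label{lem:ach}
Every source satisfies $\Lambda_\kappa^*\ge\kappa$. If it has a labeling of value $\varphi>0$ in a finite group $G$, then
\[
\Lambda^*_\kappa(\boldS)\ge\kappa+\varphi\min\{1,\kappa/\log|G|\}.
\]
\end{lemma}

\begin{lemma}[Converse]\label{lem:conv}
For every regular source and every $\kappa\ge0$,
\[
\Lambda_\kappa(\boldS)\le\kappa+\Phi(\boldS),\qquad
\Lambda^*_\kappa(\boldS)\le\kappa+\Phif(\boldS).
\]
\end{lemma}

The converse has two steps. Privacy and full rank imply that changing one letter of the source moves the output $U_1$ by an approximate action of $G_\boldS$, and that the actions at different letters commute. Since $U_1$ carries only $O(N)$ bits, these $N$ commuting actions cannot distinguish group elements that all finite quotients identify. Only this second step needs negligible defect.

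\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Combine Lemma~\ref{lem:conv} with Lemma~\ref{lem:ach} for $\kappa\ge\log|G|$. If $G_\boldS$ is residually finite, one finite quotient separates all its distinct generators, so $\Phif=\Phi$.
\end{proof}

For example, the uniform law on $\{100,010,001\}$ is regular and has an injective labeling in $\mathbb Z_2$, so its linked synergy is $2/3$. The AND gate with independent fair inputs is regular and has only constant labelings, so its linked synergy is $0$. The next example shows that neither entropies nor pair marginals determine the link.

\begin{proposition}[Witness pair]\label{prop:pair}
There are regular sources $\hat\boldS,\tilde\boldS$ with the same pair marginals, joint entropy, and SID atoms, such that $\Link(\hat\boldS)=11/4$ and $\Link(\tilde\boldS)=0$.
\end{proposition}

\begin{proof}
All alphabets are $\mathbb Z_7$. The support of $\hat\boldS$ is $\{x+y=2z\}$. The support of $\tilde\boldS$ consists of the triples $(x,x,x)$ and all orderings of the lines of a Fano plane on $\mathbb Z_7$. In both, give the seven constant triples probability $2/56$ and the other $42$ triples probability $1/56$.

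Every pair marginal is $(I+J)/56$, where $J$ is the all-ones matrix. So both sources are regular, with equal entropies and no common part, and these data determine the SID atoms of~\cite{lcr}. The labeling $(x,y,-2z)$ of $\hat\boldS$ has value $H(S_1|S_2)=11/4$.

Take a normalized labeling of $\tilde\boldS$ with $x_0=y_0=z_0$. Fixing $y$ gives a bijection $x\mapsto z$ that carries the fibers of $a$ onto those of $c$, and any $x$ is sent to any $z$ by some $y$. The same holds for $b$ and $c$. So all fibers have one size, which is $1$ or $7$. Suppose it is $1$. The images $A,B$ of $a,b$ contain $1$ and satisfy $|A|=|B|=|AB|=7$, so $A=B=AB$ is a group of order $7$. The same argument on a line through $x_0$ gives a subgroup of order $3$, which is impossible. Thus every labeling is constant, and Theorem~\ref{thm:formula} gives both values.
\end{proof}

\section{Undecidability of Linked Synergy}\label{sec:undec}
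Theorem~\ref{thm:formula} places no bound on the order of the group. We now show that no other description of linked synergy can be effective either. Sources are given to an algorithm as tables of rational probabilities.

\begin{theorem}\label{thm:undec}
No algorithm performs any one of these tasks:
\begin{enumerate}
\item given a regular source, decide whether $\Link(\boldS)>0$;
\item given a regular source, compute $\Link(\boldS)$ within an additive error $d$, where $d$ is any fixed constant;
\item given an arbitrary three-variable source, decide whether $\Lambda_0(\boldS)>1$.
\end{enumerate}
The same holds for $\Link^*$ and $\Lambda_0^*$.
\end{theorem}

We use two published results.
\begin{itemize}
\item[(BW)] No algorithm decides whether a finitely presented group has a nontrivial finite quotient~\cite[Thm.~A]{bw}.
\item[(KMS)] For every computable function $f$, some finitely presented residually finite group has a word problem that cannot be solved in time $O(f(n))$~\cite{kms}.
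\end{itemize}
We also need two constructions, given in Appendix~\ref{app:groups}.

\begin{lemma}[Source of a presentation]\label{lem:source}
From a finite presentation of a group $Q$, one can compute a regular source $\boldS_Q$ with rational probabilities and $G_{\boldS_Q}\cong Q$. If $Q$ has a nontrivial finite quotient, then $\Phif(\boldS_Q)\ge2p$, where $p$ is the least positive probability of a triple.
\end{lemma}

The second construction is a form of the encoding theorem of Bridson and Wilton~\cite[Thm.~C]{bw}. We include a short proof because we need the group itself to be trivial in the first case below.

\begin{lemma}[Encoding a word]\label{lem:encode}
From a finite presentation of $Q$ and a word $w$, one can compute a finite presentation of a group $Q_w$ with two properties. If $w=1$ in $Q$, then $Q_w$ is trivial. If $w\neq1$ in some finite quotient of $Q$, then $Q_w$ has a nontrivial finite quotient.
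\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Lemmas~\ref{lem:ach}--\ref{lem:source} give three implications.
\begin{itemize}
\item[(a)] If $Q$ has a nontrivial finite quotient, then $\Lambda_1^*(\boldS_Q)>1$ and $\Link^*(\boldS_Q)\ge2p$. The unstarred quantities are at least as large.
\item[(b)] If $Q$ has none, then $\Lambda^*_\kappa(\boldS_Q)=\kappa$ for all $\kappa$.
\item[(c)] If $Q$ is trivial, then $\Lambda_\kappa(\boldS_Q)=\kappa$ for all $\kappa$.
\end{itemize}

We claim that each starred task distinguishes (a) from (b), and each unstarred task distinguishes (a) from (c). This is immediate for task~1.

For task~2, use the product source $\boldS_Q^n$ with $np>d$, which is again regular. In case (a), the product labeling has value at least $2pn>2d$. On the other hand, a code for $\boldS_Q^n$ is a code for $\boldS_Q$, so $\Lambda_\kappa(\boldS_Q^n)\le n\Lambda_{\kappa/n}(\boldS_Q)$, and likewise with stars. The relevant linked synergy of $\boldS_Q^n$ is therefore $0$ in the other case.

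For task~3, adjoin to $\boldS_Q$ three independent fair bits, one shared by each pair of variables. The new source has $\Lambda_0=\Lambda_1(\boldS_Q)$ and $\Lambda^*_0=\Lambda^*_1(\boldS_Q)$. This proves the claim.

The starred statements now follow from (BW). For the others, suppose that an algorithm halts on all presentations and distinguishes (a) from (c). Run it on $Q_w$. Let $f(n)\ge n$ be a computable bound on the total running time over all presentations of $Q$ and words $w$ of size at most $n$. For any fixed residually finite $Q$, Lemma~\ref{lem:encode} shows that this procedure decides whether $w=1$, in time $O(f(|w|))$. This contradicts (KMS).
\end{proof}

\section{Discussion}\label{sec:disc}
The argument of~\cite{lcr} is that antichain labels omit relations among atoms. Our results show that the omitted part can be much harder than the part that is kept. Each of the three atoms $\{\{i\}\{jl\}\}$ has an extraction rate given by an elementary formula. Whether the source contributes anything to their link depends, for regular sources and negligible defect, on the finite quotients of a group that can be any finitely presented group.

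Consequently, no computable representation, by hypergraphs or otherwise, lets one read off whether linked synergy is present. Since $S_3$ may be regarded as a target, this applies to two-source PID as well as to SID. It does not exclude computable relation-based measures that have a different operational meaning or are confined to special sources.

Three questions remain open. We do not know whether $\Link=\Link^*$ when $G_\boldS$ is not residually finite. We have no formula for sources that are not regular, and Theorem~\ref{thm:formula} does fail for them: the uniform law on the Fano support in Proposition~\ref{prop:pair} is already a linked triple, yet has $\Phi=0$. Finally, our converse does not cover the weaker requirement $\delta_N=o(N)$.

\appendix
\subsection{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
The XOR of the keys achieves rate $\kappa$ with defect zero. For the second claim, we combine Kilian's randomization of a group product~\cite{kilian} with random codebooks, as in channel resolvability~\cite{hv}.

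Assume $\kappa>0$, fix $0<\gamma<\varphi$, and put $\theta=\min\{1,\kappa/\log|G|\}$,
\[
n=\lfloor\theta N\rfloor,\qquad \ell=\lfloor n(\log|G|-\varphi+\gamma)\rfloor\le\lfloor N\kappa\rfloor.
\]
Draw three independent uniformly random maps $\{0,1\}^\ell\to G^n$, one for each key. Let $R_{ij}$ be the image of the first $\ell$ bits of $K_{ij}$. Let $a^n,b^n,c^n\in G^n$ be the labels of the first $n$ source letters, and set
\[
U_1'=R_{13}a^nR_{12}^{-1},\ \ U_2'=R_{12}b^nR_{23}^{-1},\ \ U_3'=R_{23}c^nR_{13}^{-1}.
\]
Then $U_1'U_2'U_3'=1$, so any two of them determine the third.

For fixed codebooks, both $U_1'$ and $U_3'$ are bijective functions of $M=R_{13}a^n$ once $O_2$ is given. Fix the source and the keys, and average over the codebook the conditional probability of the realized $M$ given $S_2^n$. The true key contributes $2^{-\ell}P(a^n|S_2^n)$, and the other keys together contribute at most $|G|^{-n}$. By Jensen's inequality, the codebook average of $n\log|G|-H(M|O_2)$ is at most
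\begin{equation}\label{eq:deficit}
\E\log\bigl(1+|G|^n2^{-\ell}P(a^n|S_2^n)\bigr).
\end{equation}
Here $|G|^n2^{-\ell}\le2^{n(\varphi-\gamma)+1}$. Since $H(a(S_1)|S_2)\ge\varphi$, Hoeffding's inequality gives $P(a^n|S_2^n)\le2^{-n(\varphi-\gamma/2)}$ outside an event of exponentially small probability. The logarithm is always $O(n)$, so \eqref{eq:deficit} is exponentially small.

The same argument applies to $R_{12}b^n$ given $O_3$ and to $R_{23}c^n$ given $O_1$. The three entropy deficits are nonnegative, so some choice of codebooks makes all of them exponentially small. For this choice and all $i\ne j$, $H(U_i'|O_j)$ is exponentially close to $n\log|G|$, and $I(U_i';O_j)$ is exponentially small.

Finally, each party appends the XOR of the unused parts of its two keys. The defect is unchanged, and each output has entropy
\[
n\log|G|+\lfloor N\kappa\rfloor-\ell-o(1)\ge N(\kappa+\theta(\varphi-\gamma))-O(1).
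\]
Letting $\gamma\to0$ completes the proof.\hfill$\square$

\subsection{Codes induce approximate group actions}\label{app:action}
In this and the next two subsections, $\boldS$ is regular. We number the sources so that the matrix $\mu(x,y)$ of $(S_1,S_2)$ has linearly independent rows.

Fix a code and put $\varepsilon=\sqrt{\delta_N}\le1$. Let $\cU,\cW$ be the ranges of $U_1,U_3$, and let $\nu,\nu'$ be their laws. Let $\Omega$ be the product of $\cU$ and the range of $O_2$, with the product measure $m=\nu\times P_{O_2}$. For $t\in[N]$, let $u^t_x$ be the output of party~1 when its $t$-th source letter is replaced by $x$. Define $v^t_y$ and $w^t_z$ likewise for parties~2 and~3. Maps are written on the right.

\begin{lemma}\label{lem:action}
For each $t$, one can assign a map $\Omega\to\Omega$ that fixes the second entry to every generator of $G_\boldS$ and to its formal inverse. Writing $[r]_t$ for the composite along a word $r$, we have:
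\begin{enumerate}
\item $[r]_t$ changes $m$ by $O(\varepsilon)$ in total variation;
\item if $r=r'$ in $G_\boldS$, then $[r]_t=[r']_t$ outside a set of measure $O(\varepsilon)$;
\item if $s\ne t$, then $[r]_s$ and $[r']_t$ commute outside a set of measure $O(\varepsilon)$;
\item $\Pr(u^t_x\ne u^t_{x'})\le m\{[a(x)]_t\ne[a(x')]_t\}+O(\varepsilon)$, and\\
$\Pr(v^t_y\ne v^t_{y'})\le m\{[b(y)]_t\ne[b(y')]_t\}+O(\varepsilon)$.
\end{enumerate}
The constants depend only on $\mu$ and the words.
\end{lemma}

\begin{proof}
Fix $t$ and drop it from the notation. Write $\doteq$ for equality outside an event of probability $O(\varepsilon)$. Let $\eta$ be $O_2$ with its $t$-th source letter removed, so that each $v_y$ is a function of $\eta$.

Call a random element $u$ of $\cU$ \emph{generic} if the law of $(u,\eta)$ is within $O(\varepsilon)$ of $\nu\times P_\eta$. Define generic elements of $\cW$ using $\nu'$. Under $m$, the first entry is generic. We repeatedly use the following immediate consequence of the definition.
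\begin{itemize}
\item[$(*)$] A statement about $(u,\eta)$ has the same probability, up to $O(\varepsilon)$, for all generic $u$.
\end{itemize}

\smallskip\noindent\textbf{Step 1 (Each $u_x$ is generic).}
Put $d_x(u,e)=\Pr(u_x=u,\eta=e)-\nu(u)\Pr(\eta=e)$. The $t$-th source letter is independent of $(u_x,\eta)$. Hence
\[
\sum_{y,u,e}\Bigl|\sum_x\mu(x,y)d_x(u,e)\Bigr|=\|P_{U_1O_2}-\nu\times P_{O_2}\|_1,
\]
which is $O(\varepsilon)$ by Pinsker's inequality. The matrix $\mu(x,y)$ has a right inverse, so $\|d_x\|_1=O(\varepsilon)$ for every $x$.

\smallskip\noindent\textbf{Step 2 (Decoders are almost bijective).}
Let $D_i$ be the most likely value of $U_i$ given the other two outputs. It errs with probability at most $\delta_N$. Define maps $\lambda_y:\cU\to\cW$ and $\bar\lambda_y:\cW\to\cU$, depending on $\eta$, by
\[
u\lambda_y=D_3(u,v_y),\qquad w\bar\lambda_y=D_1(v_y,w).
\]
Condition on the $t$-th letter of $S_2^N$ being $y$. This event has constant probability and is independent of $\eta$. On it, $U_2=v_y$, and $U_1,U_3$ are generic by Pinsker's inequality. Moreover, $U_1\lambda_y\doteq U_3$ and $U_3\bar\lambda_y\doteq U_1$. By $(*)$, the maps $\lambda_y,\bar\lambda_y$ take generic elements to generic elements, and all generic $u,w$ satisfy
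\begin{equation}\label{eq:inv}
u\lambda_y\bar\lambda_y\doteq u,\quad w\bar\lambda_y\lambda_y\doteq w,\quad D_2(u,u\lambda_y)\doteq v_y.
\end{equation}
Conditioning instead on the whole $t$-th letter gives
\begin{equation}\label{eq:edge}
u_x\lambda_y\doteq w_z,\quad w_z\bar\lambda_y\doteq u_x\quad\text{for }(x,y,z)\in\supp\mu.
\end{equation}

\smallskip\noindent\textbf{Step 3 (The relations hold).}
For each $x$, fix a walk from $x_0$ to $x$ in the support graph of $(S_1,S_3)$, taking the empty walk for $x_0$. Complete each edge to a triple of $\supp\mu$, with middle entries $y_1,y_2,\dots$, and put
\[
A_x=\lambda_{y_1}\bar\lambda_{y_2}\lambda_{y_3}\bar\lambda_{y_4}\cdots,\qquad B_y=\lambda_y\bar\lambda_{y_0}.
\]
By \eqref{eq:edge}, $u_{x_0}A_x\doteq u_x$. The formal inverse of such a product is obtained by reversing it and exchanging $\lambda$ with $\bar\lambda$. By \eqref{eq:inv}, it is an inverse on generic elements. Assign $A_x$ to $a(x)$ and $B_y$ to $b(y)$. To $c(z)$, assign the formal inverse of $A_xB_y$ for one chosen triple $(x,y,z)\in\supp\mu$. Step~2 gives~1).

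For every $(x,y,z)\in\supp\mu$,
\[
u_{x_0}A_xB_y\doteq w_z\bar\lambda_{y_0},
\]
and the right side depends only on $z$. Since $u_{x_0}$ is generic, $(*)$ shows that all products $A_xB_y$ belonging to the same $z$ agree on every generic element. Also, $A_{x_0}$ and $B_{y_0}$ fix generic elements. So all defining relations of $G_\boldS$ hold on generic elements. Every prefix of a word preserves genericity, and two equal words are connected by finitely many relations and cancellations. This proves~2).

The first bound in~4) follows from $u_{x_0}A_x\doteq u_x$ and $(*)$. The second follows from $v_y\doteq D_2(u,uB_y\lambda_{y_0})$, which holds for generic $u$ by \eqref{eq:inv}.

\smallskip\noindent\textbf{Step 4 (Different letters commute).}
Now remove both letters $t$ and $s$ from $O_2$, and define genericity relative to what remains. Let $u_{x,x'}$ be the output of party~1 with $x$ at position $t$ and $x'$ at position $s$. The tensor square of $\mu(x,y)$ has independent rows, so each $u_{x,x'}$ is generic, as in Step~1.

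Write $A^{y'}_{t,x}$ for the map $A_x$ of position $t$ when party~2 has the letter $y'$ at position $s$. Conditioning $u_{x_0}A_x\doteq u_x$ on the $s$-th letter gives
\begin{equation}\label{eq:two}
u_{x_0,x'}A^{y'}_{t,x}\doteq u_{x,x'}
\end{equation}
whenever $\mu(x',y')>0$. If $y'$ and $y''$ have a common neighbor $x'$, then $A^{y'}_{t,x}$ and $A^{y''}_{t,x}$ agree on $u_{x_0,x'}$, and hence on all generic elements. The support graph of $(S_1,S_2)$ is connected, so \eqref{eq:two} holds for all $x'$ and $y'$. The same is true with $s$ and $t$ exchanged. Thus, for all $y,y'$,
\[
u_{x_0,x_0}A^{y'}_{t,x}A^{y}_{s,x'}\doteq u_{x,x'}\doteq u_{x_0,x_0}A^{y}_{s,x'}A^{y'}_{t,x}.
\]
By $(*)$, this proves~3) for the generators $a(x)$.

These generate $G_\boldS$. Indeed, two triples $(x,y,z)$ and $(x',y',z)$ give $b(y')=a(x')^{-1}a(x)b(y)$, and the support graph of $(S_2,S_3)$ is connected. The general case of~3) therefore follows from~1) and~2).
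\end{proof}

\subsection{Only finite quotients are visible}\label{app:finite}
Write $G=G_\boldS$ and fix a word for each element, so that $[g]_t$ is defined for $g\in G$. Let $t$ be uniform on $[N]$ and let $\omega\sim m$ be independent of $t$. Given a sequence of codes, call $g$ \emph{idle} if $\Pr(\omega[g]_t\ne\omega)\to0$.

\begin{lemma}\label{lem:finite}
If the key rate is fixed and the defect is negligible, then every element that is trivial in all finite quotients of $G$ is idle.
\end{lemma}

The proof adapts a classical fact about subgroups of direct products. If one element is supported on coordinates $\ge t$ and another on coordinates $\le t$, then their commutator is supported on $t$ alone.

\begin{proof}
Let $\pi_L$ be the law of $L$ steps of the lazy symmetric random walk on the generators of $G$. Abbreviate $\omega[g]_t$ to $\omega g$. For a tuple $h=(h_s)_{s>t}$, let $\omega h$ be the result of applying the maps $[h_s]_s$ in increasing order of $s$. For $k=(k_s)_{s<t}$, define $\omega k$ using decreasing order.

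Given $(t,\omega)$, let $\xi_g$ be the law of $\omega gh$ when the entries of $h$ are i.i.d.\ with law $\pi_L$. Put
\[
\beta^+_L(g,g')=\sum_{\zeta\in\Omega}\sqrt{\xi_g(\zeta)\xi_{g'}(\zeta)}\in[0,1].
\]
Define $\beta^-_L$ in the same way with $k$ in place of $h$, and let $\Sigma=\{g:\omega g=\omega\}$.

The set $\Sigma$ and all the numbers $\beta_L^\pm(g,g')$ form a random element of a compact metrizable product space. Consider any subsequential limit in law. It suffices to show that, in this limit, $\Sigma$ almost surely contains every element that is trivial in all finite quotients. By Lemma~\ref{lem:action}, the limiting $\Sigma$ is almost surely a subgroup. In the limit, define
\[
P^\pm=\bigl\langle g_1g_2^{-1}:\ \beta_L^\pm(g_1,g_2)>0\text{ for some }L\bigr\rangle.
\]

\smallskip\noindent\textbf{Step 1 ($P^+$ and $P^-$ have finite index).}
Fix $L$. Let $J(t,\omega)$ be the mutual information of the channel $g\mapsto\xi_g$ with input law $\pi_L$. Take $g_1,\dots,g_N$ i.i.d.\ with law $\pi_L$, and set $\omega_1=\omega$ and $\omega_{s+1}=\omega_s[g_s]_s$. By the chain rule,
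\begin{align*}
\sum_s\E J(s,\omega_s)&=I(g_1,\dots,g_N;\omega_{N+1}\mid\omega)\\
&\le\log|\cU|\le CN,
\end{align*}
where $C$ depends only on $\kappa$ and the alphabet of $S_1$. The law of $\omega_s$ is within $O(N\varepsilon)$ of $m$, and $J\le H(\pi_L)$. Hence $\E J(t,\omega)\le C+o(1)$.

We bound $J$ from below by pairwise overlaps, in the spirit of~\cite{kt}. Let $\bar\xi=\sum_g\pi_L(g)\xi_g$. Jensen's inequality gives $D(\xi_g\|\bar\xi)\ge-2\log\sum_\zeta\sqrt{\xi_g\bar\xi}$. By subadditivity of the square root and the Cauchy--Schwarz inequality, the last sum is at most
\[
\psi_g=\min_{A}\Bigl[\sqrt{\pi_L(A)}+\sum_{g'\in\supp\pi_L\setminus A}\beta^+_L(g,g')\Bigr],
\]
where $A$ ranges over subsets of $\supp\pi_L$ that contain $g$. Therefore
\[
\E\Bigl[-2\sum_g\pi_L(g)\log\psi_g\Bigr]\le C+o(1).
\]
The integrand is a bounded continuous function of $\beta^+_L$, so the bound passes to the limit. There, the choice $A=P^+g\cap\supp\pi_L$ gives $\psi_g\le\sqrt{\pi_L(P^+g)}$. Thus the image of $\pi_L$ in the coset space $P^+\backslash G$ has expected entropy at most $C$, for every $L$.

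If $P^+$ has infinite index, this entropy tends to infinity with $L$. Indeed, the induced walk is symmetric and irreducible on an infinite set. Its return probability at time $2L$ therefore tends to zero, and this equals its collision probability at time $L$. By Fatou's lemma, $P^+$ has finite index almost surely. Reversing the order of the positions gives the same for $P^-$.

\smallskip\noindent\textbf{Step 2 (Couplings).}
We will reorder factors that belong to different positions, cancel a tuple against its formal inverse, and use fixed identities of $G$ at position $t$. For fixed tuples $h,k$ with entries in a fixed finite set, each such manipulation takes $O(N^2)$ applications of Lemma~\ref{lem:action} within words of length $O(N)$. It therefore fails with probability $O(N^3\varepsilon)=o(1)$. The same bound holds for random tuples that are jointly independent of $\omega$ given $t$. Below we discard these $o(1)$ events.

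Fix $L,g_1,g_2$, and put $g=g_1g_2^{-1}$. Given $(t,\omega)$, couple tuples $h,h'$, each with i.i.d.\ entries of law $\pi_L$, so that $\omega g_1h=\omega g_2h'$ with probability
\[
\sum_\zeta\min\{\xi_{g_1}(\zeta),\xi_{g_2}(\zeta)\}\ge\tfrac12\beta_L^+(g_1,g_2)^2.
\]
When the coupling succeeds, applying $[g_2^{-1}]_t$ gives
\begin{equation}\label{eq:right}
\omega gh=\omega h'.
\end{equation}
Similarly, fix $L',g_3,g_4$ and put $g'=g_3g_4^{-1}$. Couple tuples $k,k'$, conditionally independently of $(h,h')$, with success probability at least $\frac12\beta^-_{L'}(g_3,g_4)^2$, so that success gives
\begin{equation}\label{eq:left}
\omega g'k=\omega k'.
\end{equation}
Each of the pairs $(h,k)$, $(h',k)$, $(h,k')$, and $(h',k')$ is independent of $\omega$ given $t$. Every manipulation below involves at most one of these pairs.

\smallskip\noindent\textbf{Step 3 ($P^+$ and $P^-$ normalize $\Sigma$).}
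Fix $\gamma\in G$. From \eqref{eq:right},
\[
\omega g\gamma h=\omega gh\gamma=\omega h'\gamma=\omega\gamma h'.
\]
Comparing with \eqref{eq:right} and cancelling $h$ and $h'$, we see that $\omega\gamma=\omega$ if and only if $\omega g\gamma=\omega g$. Let $\mathcal E$ be the event that exactly one of $\gamma$ and $g\gamma g^{-1}$ lies in $\Sigma$. It depends only on $(t,\omega)$, so
\[
\E\bigl[\beta_L^+(g_1,g_2)^2\,\mathbf 1_{\mathcal E}\bigr]\to0.
\]
The integrand is continuous on the product space, and there are countably many choices of $L,g_1,g_2,\gamma$. So in the limit, $P^+$ normalizes $\Sigma$ almost surely. The same holds for $P^-$.

\smallskip\noindent\textbf{Step 4 (They commute modulo $\Sigma$).}
When \eqref{eq:right} and \eqref{eq:left} both hold,
\begin{align*}
\omega gg'hk&=\omega ghg'k=\omega h'g'k=\omega g'kh'=\omega k'h',\\
\omega g'ghk&=\omega g'kgh=\omega k'gh=\omega ghk'=\omega h'k'.
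\end{align*}
The right ends agree, and cancelling $hk$ gives $\omega gg'=\omega g'g$. Hence
\[
\E\bigl[\beta_L^+(g_1,g_2)^2\beta_{L'}^-(g_3,g_4)^2\,\mathbf 1\{gg'g^{-1}g'^{-1}\notin\Sigma\}\bigr]\to0.
\]
In the limit, the generators of $P^+$ therefore commute with those of $P^-$ in the quotient of the normalizer of $\Sigma$ by $\Sigma$. The same then holds for the two subgroups.

\smallskip\noindent\textbf{Step 5 (Conclusion).}
By Step~1, $P^+\cap P^-$ contains a normal subgroup $M$ of finite index in $G$. By Step~4, $[M,M]\subseteq\Sigma$. The group $G/[M,M]$ is finitely generated and has an Abelian subgroup of finite index, so it is residually finite. An element that is trivial in every finite quotient of $G$ thus lies in $[M,M]$, and hence in $\Sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Take a sequence of codes with $\delta_N\to0$. Let $\mathcal D\subseteq G_\boldS$ be the finite set of all elements $a(x)a(x')^{-1}$ and $b(y)b(y')^{-1}$. We choose a quotient $G'$ of $G_\boldS$ such that every element of $\mathcal D$ that is trivial in $G'$ is idle.

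In general, $G'=G_\boldS$ will do. If the defect is negligible, take instead a finite quotient in which every element of $\mathcal D$ survives, unless it is trivial in all finite quotients. The required property then holds by Lemma~\ref{lem:finite}.

Let $a,b,c$ now denote the induced labeling in $G'$. By Lemma~\ref{lem:action}, if $a(x)=a(x')$, then
\begin{equation}\label{eq:insens}
\sum_t\Pr(u_x^t\ne u^t_{x'})=o(N).
\end{equation}
Write $X_t$ for the $t$-th letter of $S_1^N$, $X_{-t}$ for the other letters, $a^N$ for the sequence of their labels, and $K$ for all keys. The letters $X_t$ are independent given $(a^N,K)$. Therefore
\begin{align*}
H(U_1|a^N,K)&=\sum_tI(U_1;X_t\mid X_{<t},a^N,K)\\
&\le\sum_tH(U_1\mid X_{-t},a(X_t),K)=o(N).
\end{align*}
For the last equality, fix $(X_{-t},K)$. The $t$-th entropy is then zero unless $u^t_x\neq u^t_{x'}$ for two letters with the same label, and it is always bounded by a constant. So \eqref{eq:insens} applies. In the same way, $H(U_2|b^N,K)=o(N)$.

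Party~2 lacks exactly one key, so
\begin{align*}
H(U_1)&\le H(U_1|O_2)+\delta_N\le H(a^N,K|O_2)+o(N)\\
&\le N\bigl(\kappa+H(a(S_1)|S_2)\bigr)+o(N).
\end{align*}
Applying this argument to $U_2$ with $O_3$, and to $U_2$ with $O_1$, gives the other two terms of \eqref{eq:value}. The rate is thus at most $\kappa$ plus the value of a labeling in $G'$.\hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:source} and~\ref{lem:encode}}\label{app:groups}
\begin{proof}[Proof of Lemma~\ref{lem:source}]
We use a triangular presentation, as in~\cite{ky}. Add a letter $e$ for the identity, a letter for each prefix of each relator, and a formal inverse $\bar g$ for each letter $g$, with $\bar e=e$. Then $Q$ is presented on a finite alphabet by relations of the form $gh=j$. Let $\mathcal T$ be the set of the corresponding triples $(g,h,j)$, together with
\[
(g,e,g),\quad(e,g,g),\quad(g,\bar g,e)\qquad\text{for every letter }g.
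\]
Give weight $|\mathcal T|$ to each triple $(g,\bar g,e)$ and weight $1$ to the rest. Normalizing the weights defines $\boldS_Q$.

In each pair graph, the letter $e$ on either side is adjacent to the whole other side, so the graph is connected. In the weight matrix of $(S_1,S_2)$, the entry $(g,\bar g)$ exceeds the sum of the other entries in its row. After a permutation of columns, the matrix is strictly diagonally dominant and hence invertible. So $\boldS_Q$ is regular.

With base triple $(e,e,e)$, the triples $(g,e,g)$ and $(e,g,g)$ give $a(g)=b(g)=c(g)^{-1}$. The relations \eqref{eq:label} then read $a(g)a(h)=a(j)$ for $(g,h,j)\in\mathcal T$. Thus $G_{\boldS_Q}\cong Q$.

In a nontrivial finite quotient, some letter $g$ has $a(g)\ne1$. The triples $(e,e,e)$, $(g,e,g)$, and $(e,g,g)$ then carry three different label triples. For each $i$, two of them have the same $i$-th entry, and each has probability at least $p$. By concavity of entropy, the labels have entropy at least $2p$ given $S_i$.
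\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
We use the standard identities among elementary matrices. Let $g_1,\dots,g_d$ generate $Q$, and write $[g,h]=ghg^{-1}h^{-1}$. Adjoin generators $E_{ij}(r)$, where $i\ne j$ lie in $\{1,2,3\}$ and $r$ is one of the symbols
\[
1,\ p_1,p_2,\ q_1,q_2,\ \sigma_1,\tau_1,\dots,\sigma_d,\tau_d.
\]
Put $W(r)=E_{12}(r)E_{21}(r)E_{12}(r)$. Define $Q_w$ by the relations of $Q$ together with
\begin{align}
E_{ij}(r)&=[E_{il}(r),E_{lj}(1)],\quad\{i,j,l\}=\{1,2,3\},\label{eq:r1}\\
g_i&=W(\sigma_i)W(\tau_i),\quad 1\le i\le d,\label{eq:r2}\\
E_{23}(1)&=\prod_{i=1}^2\bigl[E_{21}(p_i),[w,E_{13}(q_i)]\bigr].\label{eq:r3}
\end{align}

Suppose $w=1$ in $Q$. Then $E_{23}(1)=1$ by \eqref{eq:r3}. By \eqref{eq:r1}, the elements $E_{13}(1)$, $E_{21}(1)$, $E_{12}(1)$, $E_{31}(1)$, and $E_{32}(1)$ are trivial in turn. Then \eqref{eq:r1} makes every $E_{ij}(r)$ trivial, and \eqref{eq:r2} makes every $g_i$ trivial.

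Now suppose $w\ne1$ in a quotient of order $n$. Represent this quotient regularly by $n\times n$ permutation matrices over $\mathbb F_2$. Every permutation is a product of two permutations of order at most two, so we may write $g_i=\sigma_i\tau_i$ with $\sigma_i^2=\tau_i^2=1$. The permutation $w$ has no fixed point, so $w-1$ has rank at least $\lceil n/2\rceil$. The identity is a sum of two matrices of at most this rank. Hence there are matrices $p_i,q_i$ with
\[
p_1(w-1)q_1+p_2(w-1)q_2=1.
\]

Send $E_{ij}(r)$ to the $3\times3$ block matrix with identity blocks on the diagonal, $r$ in position $(i,j)$, and zeros elsewhere. Send $g_i$ to $\operatorname{diag}(g_i,g_i,1)$. The relations of $Q$ hold. Relation \eqref{eq:r1} follows from $[E_{il}(r),E_{lj}(s)]=E_{ij}(rs)$. If $r^2=1$, then $W(r)=\left(\begin{smallmatrix}0&r\\ r&0\end{smallmatrix}\right)\oplus1$, which gives \eqref{eq:r2}. Finally, $[\operatorname{diag}(w,w,1),E_{13}(q)]=E_{13}((w-1)q)$, so the right side of \eqref{eq:r3} becomes $E_{23}\bigl(\sum_ip_i(w-1)q_i\bigr)=E_{23}(1)$. We obtain a homomorphism $Q_w\to\mathrm{GL}_{3n}(\mathbb F_2)$ whose image is nontrivial.
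\end{proof}

\end{document}
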